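# Implicit Stackelberg Learning Against a Strongly Concave Follower: The Exact Timescale Threshold for Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fiez, Chasnov and Ratliff (2020) showed that implicit Stackelberg learning in zero-sum games converges locally to differential Stackelberg equilibria, and conjectured a global guarantee. We determine the ratio $\tau$ of follower to leader learning rates that such a guarantee requires. Suppose the follower's curvature lies in $[\mu,\ell]$, with $\mu>0$ and $\ell\ge2\mu$, and the mixed derivative is bounded by $b$. Then the threshold is exactly $b^2/(16\mu^2)$.

Above the threshold, the update with an explicit constant step size converges to an equilibrium from almost every initial point. This assumes a Lipschitz vector field and a coercive value function with nondegenerate critical points. Below the threshold, if each player has at least two variables, the dynamics can have an attracting cycle, even in a strongly convex–strongly concave game. Both results are cases of one threshold formula, which also covers regularized and truncated Hessian inverses. We add a global linear rate for strongly convex value functions, and extensions to general-sum games and stochastic updates.

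## 1. Introduction

Adversarial training, robust learning and hyperparameter optimization lead to games in which one player commits and the other responds. Fiez et al. (2020) study a learning rule adapted to this order of play. The follower takes gradient steps, while the leader descends a total derivative obtained from the implicit function theorem. Their main result for zero-sum games is that the stable critical points are exactly the differential Stackelberg equilibria (DSE), that saddles are avoided, and that convergence near a DSE is linear (their Proposition 5 and Theorems 3–4). This does not say whether a trajectory ever comes near a critical point. They note that periodic orbits are not excluded, and in discussing the stochastic update they conjecture a global guarantee.

Later work sharpened the local theory. Zhang et al. (2020) computed the asymptotic rate of these dynamics and traced them to Evtushenko (1974). Wang et al. (2020) and Picallo et al. (2023) obtain stability by correcting the follower's update instead. Global analyses of implicit gradients in bilevel optimization give sufficient step size conditions for stationarity, involving Lipschitz constants of the Hessian (Chen et al., 2021; Hong et al., 2023).

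More is known for simultaneous gradient descent. With a strongly concave follower and a learning rate ratio quadratic in the condition number, it reaches stationary points (Lin et al., 2020) and DSE (Fiez et al., 2021). In the notation of the abstract, Lee et al. (2026) give the sufficient ratio $\frac54b^2/\mu^2$ in continuous time. Li et al. (2022) and Ha (2026) determine the order of the necessary ratio, respectively for local convergence and for Polyak–Łojasiewicz followers. Attracting cycles of min-max algorithms are known in nonconvex–nonconcave games (Hsieh et al., 2021). We know of no exact global condition for the Stackelberg update.

**Contributions.** We replace the local guarantee by a global one and show that its timescale condition cannot be lowered. For zero-sum games with a strongly concave follower, we identify a threshold $\tau^*$ that depends only on the update rule and on bounds for second derivatives.

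- For $\tau>\tau^*$ and an explicit range of step sizes, almost every trajectory converges to a DSE, under Lipschitz, coercivity and nondegeneracy assumptions (Theorem 3). The linear rate holds from the first iterate if the value function is strongly convex (Corollary 1).
- For every $\tau<\tau^*$, and at least two variables per player, some game satisfying all the other assumptions has an attracting cycle (Theorem 1). Nonconvergence persists under perturbation, so genericity does not remove it.
- For the exact Hessian inverse these games can be strongly convex–strongly concave, and a ratio quadratic in the usual condition number is necessary (Theorem 2).

We leave the endpoint $\tau=\tau^*$ undecided. Theorems 4 and 5 are shorter extensions to general-sum games and noisy gradients.

Our Lyapunov function is not new. It is the merit function of Ma et al. (2026), related to those of Hu et al. (2024) and Brayton & Moser (1964). Rotationally symmetric cycles were used as counterexamples for the heavy-ball method by Goujaud et al. (2023). The main new step is to show that when no function in this Lyapunov family certifies convergence, a smooth game with an attracting cycle exists.

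## 2. Preliminaries

### 2.1. Game Formalisms

The leader chooses $x\in\mathbb R^{m_1}$ to minimize $f(x,y)$, and the follower chooses $y\in\mathbb R^{m_2}$ to maximize it. Write $z=(x,y)$ and
$$g=D_1f,\qquad p=D_2f,\qquad \nabla^2f=\begin{bmatrix}A&B\\B^\top&-C\end{bmatrix}.$$
Fix $0<\mu<\ell$ and $b>0$, and put $\kappa=b/\mu$.

**Definition 1 (Game Class).** The class $\mathcal F$ consists of all $f\in C^3$ with $\mu I\preceq C(z)\preceq\ell I$ and $\|B(z)\|\le b$ for every $z$.

No convexity in $x$ is assumed. These bounds are close to the setting of Fiez et al. (2020, Theorem 4). If their update is defined everywhere and a DSE exists, then $C\succ0$ everywhere. Their Lipschitz hypothesis bounds $B$ and $C$ from above. We add the uniform lower bound $\mu$.

### 2.2. Equilibrium Concepts and Characterizations

For $f\in\mathcal F$ the follower has a unique best response $r(x)$. The value function $\Phi(x)=f(x,r(x))$ satisfies $\nabla\Phi=g$ and $\nabla^2\Phi=S:=A+BC^{-1}B^\top$, evaluated at $(x,r(x))$. Strong concavity gives
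$$|y-r(x)|\le|p|/\mu,\qquad 0\le\Phi-f\le|p|^2/(2\mu).\tag{1}$$

**Definition 2 (Differential Stackelberg; Fiez et al., 2020).** A point is critical if $g=0$ and $p=0$. It is a DSE if also $C\succ0$ and $S\succ0$.

A critical point is nondegenerate if $S$ is invertible. By Sard's theorem, all critical points of $f+v^\top x$ are nondegenerate for almost every $v$.

### 2.3. Stackelberg Learning Dynamics

Implementations often approximate $C^{-1}$, so we treat a family of updates.

**Definition 3 (Filter).** A filter is a positive function $\varphi$, real analytic near $[\mu,\ell]$, such that $\varphi(c)$ is nonincreasing and $c\varphi(c)$ is nondecreasing on $[\mu,\ell]$.

For learning rates $\gamma/\tau$ (leader) and $\gamma$ (follower), the update is
$$z_{k+1}=z_k-\gamma\,\omega(z_k),\qquad \omega=(d/\tau,\,-p),\qquad d=g+B\varphi(C)p.\tag{2}$$
Its fixed points are the critical points. Four choices of filter are of particular interest:

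- $\varphi(c)=1/c$ gives Algorithm 1 of Fiez et al. (2020). We call this the *exact update*.
- $\varphi(c)=1/(c+\eta)$, with $\eta>0$, gives the regularized leader gradient of their experiments.
- $\varphi(c)=\eta\sum_{j=0}^{n}(1-\eta c)^j$, with $0<\eta\le1/\ell$, gives a truncated Neumann series.
- A constant $\varphi$ gives a look-ahead leader in the style of Foerster et al. (2018).

We use the norm $|z|_\tau^2=\tau|x|^2+|y|^2$. We also use the following *scaling rule*: for $h>0$, the map $x\mapsto hx$ carries the dynamics of $f(hx,y)$ at ratio $\tau$ to those of $f$ at ratio $\tau/h^2$.

## 3. The Threshold in Zero-Sum Settings

We begin with the flow $\dot z=-\omega(z)$. For $a>1/\mu$, define
$$\tau_a=\frac{b^2}{4}\max_{c\in[\mu,\ell]}\frac{(a-\varphi(c))^2}{ac-1},\qquad\qquad \tau^*=\inf_{a>1/\mu}\tau_a.\tag{3}$$
When $\tau>\tau^*$, we fix $a$ with $\tau_a<\tau$ and set
$$V=f+\frac a2|p|^2,\qquad M=aC-I,\qquad \varepsilon=1-\sqrt{\tau_a/\tau},\qquad \sigma=1-\frac1{a\mu}.$$
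Then $M\succeq\sigma aC\succeq\sigma I$, and (1) gives
$$\Phi+\tfrac12\sigma a|p|^2\le V\le\Phi+\tfrac12a|p|^2.\tag{4}$$

**Proposition 1.** If $f\in\mathcal F$ and $\tau>\tau^*$, then
$$\nabla V^\top\omega\ \ge\ \varepsilon\big(|d|^2/\tau+p^\top Mp\big)\ \ge\ \varepsilon\sigma|\omega|_\tau^2.$$

So the flow has no periodic orbits above the threshold. We next evaluate (3) in two cases. Both propositions are proved in Appendix B.

**Proposition 2.** For the exact update, with $\chi=\min\{2,\ell/\mu\}$,
$$\tau^*=\frac{\chi-1}{4\chi^2}\,\kappa^2.$$
In particular, $\tau^*=\kappa^2/16$ when $\ell\ge2\mu$. For a general filter, $\tau^*=0$ if and only if $\varphi$ is a constant at least $1/\mu$ on $[\mu,\ell]$.

For comparison, simultaneous gradient descent needs $\tau\ge\kappa^2$ on $\mathcal F$. For smaller $\tau$ and small $s>0$, the DSE of $\frac12(s-b^2/\mu)x^2+bxy-\frac\mu2y^2$ repels it (cf. Li et al., 2022). The implicit correction therefore lowers the worst-case ratio by a factor of at least sixteen.

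**Cycles Below the Threshold.** Formula (3) comes from one family of Lyapunov functions, yet no other argument can improve on it. Call a compact set a *trap* if it has nonempty interior, contains no critical point, and is forward invariant under (2) for all sufficiently small $\gamma$.

**Theorem 1 (Attracting Cycles).** Let $\varphi$ be a filter, $m_1,m_2\ge2$ and $0<\tau<\tau^*$. There is $f\in\mathcal F\cap C^\infty$ such that:

1. $\omega$ is globally Lipschitz and $\Phi$ is a positive definite quadratic form, so the only critical point is a DSE;
2. the flow has an exponentially attracting periodic orbit;
3. a neighborhood of this orbit is a trap for $f$, and for every game in $\mathcal F$ sufficiently $C^2$-close to $f$ on that neighborhood.

For the exact update, $f$ can be chosen strongly convex in $x$.

**Example: A Cycle at Ratio $1/16$.** On $\mathbb R^2\times\mathbb R^2$ let
$$f_0=\tfrac5{32}|x|^2+\tfrac34x^\top y-\tfrac12|y|^2.$$
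At $x=(2\sqrt2,0)$ and $y=(1/\sqrt2,-1)$ we have $g=(\sqrt2,-\frac34)$ and $p=(\sqrt2,1)$. Keep this gradient, but change the Hessian so that $B=\operatorname{diag}(-1,1)$ and $C=\operatorname{diag}(1,2)$. The exact update then has $d=(0,-\frac14)$. At $\tau=1/16$, the velocity $-\omega$ is that of a rigid rotation of both players with angular speed $\sqrt2$.

In the direction of curvature $1$, the leader rests and the follower's gradient decays. In the direction of curvature $2$, the leader moves the best response away and the gradient grows. The two effects cancel. Appendix D shows that such a change of Hessian can be realized in a thin tube around the circle, and that the circle can be made attracting.

Theorem 1 places no bound on $A$. The quadratic order remains necessary when the whole Hessian is bounded.

**Theorem 2 (Cycles with a Bounded Hessian).** For every $\mu>0$ and $\tau\ge1$, there is a smooth game on $\mathbb R^2\times\mathbb R^2$ with
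$$\mu I\preceq A\preceq8\mu I,\qquad \mu I\preceq C\preceq8\mu I,\qquad\|B\|\le13\mu\sqrt\tau$$
whose exact update has a globally Lipschitz vector field, an attracting periodic orbit of its flow, and a trap.

Consider $\mu$-strongly convex–strongly concave games with $\|\nabla^2f\|\le\beta$. Cycles are impossible for $\tau>(\beta/\mu)^2/16$, and occur in some such game whenever $1\le\tau\le(\beta/\mu)^2/441$. On these games, simultaneous gradient descent with small steps converges at every ratio, by strong monotonicity.

## 4. Convergence Analysis

We now return to discrete time. The proofs for this section are in Appendix C.

### 4.1. Deterministic Setting

Suppose $\omega$ is $L$-Lipschitz in $|\cdot|_\tau$. Up to the choice of norm, this is the Lipschitz hypothesis of Fiez et al. (2020, Theorem 4). Put
$$\Lambda=\max\{L,\ ab^2/\tau\},\qquad\bar\gamma=\frac{\varepsilon\sqrt\sigma}{12\Lambda}.$$
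Third derivatives of $f$ affect the step size through $L$, but they do not affect the threshold.

**Theorem 3 (Zero-Sum Global Convergence).** Let $f\in\mathcal F$ and $\tau>\tau^*$. Suppose $\omega$ is $L$-Lipschitz and $0<\gamma\le\bar\gamma$. Every trajectory of (2) satisfies
$$V(z_{k+1})\le V(z_k)-\frac{\varepsilon\sigma\gamma}{8}|\omega(z_k)|_\tau^2.\tag{5}$$
Suppose also that $\Phi$ is coercive and all critical points are nondegenerate. Then every trajectory converges to a critical point. For Lebesgue almost every $z_0$, the limit is a DSE and the convergence is eventually linear.

By Theorem 1, the conclusion fails for every $\tau<\tau^*$ when $m_1,m_2\ge2$, however small the step size.

The local rate of Fiez et al. (2020) is governed by the smallest eigenvalues of $C$ and $S/\tau$ at the equilibrium. Uniform bounds on the same quantities give a global rate.

**Corollary 1 (Zero-Sum Global Rate).** In Theorem 3, suppose $\nabla^2\Phi\succeq sI$ with $s>0$, and let $x^*$ minimize $\Phi$. Put
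$$\alpha=\min\{\mu,s/\tau\},\qquad \nu=\frac{b\,(\mu^{-1}+\varphi(\mu))}{\sqrt\tau},\qquad\varrho=\frac{\varepsilon\sigma}{4(1+\nu^2+a\mu)}.$$
Then, for every $z_0$ and every $k$,
$$s|x_k-x^*|^2+\sigma\mu|y_k-r(x_k)|^2\le2(1-\varrho\gamma\alpha)^k\big(V(z_0)-\Phi(x^*)\big).$$
For the exact update with $\tau\ge\kappa^2$, the choice $a=2/\mu$ gives $\varrho\ge1/112$ and $\bar\gamma\ge1/(68L)$.

The proof of Theorem 3 also certifies regions of convergence when the follower's problem is not globally concave.

**Corollary 2 (Regions of Convergence).** Let $f\in C^3$ satisfy the bounds of Definition 1 and the Lipschitz bound on $\omega$ only on an open set $N$. Let $\tau>\tau^*$ and $0<\gamma\le\bar\gamma$. Let $\mathcal K$ be a compact connected component of $\{z\in N:V(z)\le v\}$ whose critical points are nondegenerate. Then $\mathcal K$ is forward invariant, and almost every trajectory starting in it converges to a DSE.

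Now consider a general-sum game with costs $f_1\in C^2$ and $f_2\in C^3$. The exact update uses
$$d=D_1f_1-D_{12}f_2\,(D_2^2f_2)^{-1}D_2f_1,\qquad\omega=(d/\tau,\,D_2f_2),$$
and the value function is $\Phi(x)=f_1(x,r(x))$, where $r$ is the follower's best response. Fiez et al. (2020, Appendix F.3) ask how the spectrum of $D\omega$ relates to its Schur complement. The next result gives an answer above a sharp threshold. Its sufficiency part is a composite Lyapunov argument of the type in Saberi & Khalil (1984).

**Theorem 4 (General-Sum Global Convergence).** Suppose $D_2^2f_2\succeq\mu I$ and $\|D_{12}f_2\|\le b$. Suppose $d$ is $K$-Lipschitz in $y$ with $K>0$, $\omega$ is Lipschitz, and $\Phi$ is coercive with nondegenerate critical points. If $\tau>Kb/\mu^2$, then:

1. at each zero of $\omega$, the matrix $D\omega$ has no eigenvalue on the imaginary axis, and has as many with negative real part as $\nabla^2\Phi$ has negative eigenvalues;
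2. for each sufficiently small $\gamma$, almost every trajectory converges to a DSE, that is, a zero of $\omega$ with $\nabla^2\Phi\succ0$.

For each $\tau<Kb/\mu^2$, some quadratic game satisfying the hypotheses has a unique DSE that is repelling for every $\gamma>0$.

### 4.2. Stochastic Setting

The stochastic results of Fiez et al. (2020) let the learning rate ratio tend to infinity, and their global version assumes global asymptotic stability. In the zero-sum setting above, neither is needed. Consider
$$z_{k+1}=z_k-\gamma_k\big(\omega(z_k)+w_{k+1}\big),\qquad\gamma_k=\gamma_0(k+1)^{-\vartheta},\quad\tfrac12<\vartheta\le1.$$
Assume the $w_k$ are uniformly bounded martingale differences. Assume also that, for some $c_0>0$ and every unit vector $v$, the conditional expectation of $(v^\top w_{k+1})^+$ given the past is at least $c_0$.

**Theorem 5 (Almost Sure Convergence).** Let $f\in\mathcal F\cap C^4$ have nondegenerate critical points, let $\omega$ be Lipschitz, and let $\tau>\tau^*$. Almost surely on the event that the iterates are bounded, they converge to a DSE.

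## 5. Conclusion

Against a strongly concave follower, the worst-case global behavior of implicit Stackelberg learning changes at the ratio (3). Local analysis cannot detect this change for the exact update, whose flow is stable at a DSE for every ratio. We have not determined the behavior at $\tau=\tau^*$, or the zero-sum threshold when a player has a single variable.

## A. Guide to the Appendix

Appendix B proves Propositions 1 and 2. Appendix C proves the convergence results of Section 4. Appendix D constructs the cycles of Theorems 1 and 2.

## B. Proofs for the Threshold

**Proof of Proposition 1.** We have
$$D_1V=d+B(aI-\varphi(C))p,\qquad D_2V=-Mp.$$
Diagonalizing $C$ and using (3) gives $|B(aI-\varphi(C))p|^2\le4\tau_a\,p^\top Mp$. Hence, for every vector $u$,
$$|u^\top B(aI-\varphi(C))p|\le(1-\varepsilon)\big(\tau|u|^2+p^\top Mp\big).\tag{6}$$
With $u=d/\tau$ we have $\nabla V^\top\omega=\tau|u|^2+u^\top B(aI-\varphi(C))p+p^\top Mp$. The claim follows from (6) and $M\succeq\sigma I$. ∎

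We record one consequence of (3), which allows the endpoint $a=1/\mu$:
$$\text{if } a\ge1/\mu,\ t\ge0,\text{ and }(a-\varphi(c))^2\le4t(ac-1)\text{ on }[\mu,\ell],\text{ then }\tau^*\le b^2t.\tag{7}$$
Indeed, for $\eta>0$, the Cauchy–Schwarz inequality gives
$$(a+\eta-\varphi(c))^2\le\big(2\sqrt{t(ac-1)}+\eta\big)^2\le(4t+\eta/c)(ac-1+\eta c).$$
So $\tau_{a+\eta}\le b^2(t+\eta/(4\mu))$, and we let $\eta\to0$.

**Proof of Proposition 2.** For $\varphi(c)=1/c$, the quotient in (3) equals $(ac-1)/c^2$, which increases with $a$. Thus $\tau^*=\frac{b^2}4\max_c(c/\mu-1)/c^2$. The maximum is attained at $c=\chi\mu$, which gives the formula.

If $\varphi$ is a constant at least $1/\mu$, apply (7) with $t=0$. Conversely, suppose $\tau_{a_n}\to0$. The $a_n$ are bounded because $\tau_a\to\infty$ as $a\to\infty$. Any limit point $a\ge1/\mu$ satisfies $\varphi\equiv a$ on $[\mu,\ell]$. ∎

## C. Convergence Results

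### C.1. From Descent to Equilibria

We use two standard results.

- *Inertia theorem* (Ostrowski & Schneider, 1962). Suppose $X$ is symmetric and $XY+Y^\top X\succ0$. Then $X$ is invertible, $Y$ has no eigenvalue on the imaginary axis, and $Y$ has as many eigenvalues with negative real part as $X$ has negative eigenvalues.
- *Center-stable manifold theorem* (Shub, 1987, Theorem III.7). Suppose a fixed point of a $C^1$ local diffeomorphism has a multiplier of modulus greater than one. Then the points whose forward orbits remain in a small enough neighborhood lie in a $C^1$ submanifold of positive codimension.

**Lemma C.1.** Let $\omega$ be $C^1$ and $L$-Lipschitz, in some norm, on an open set $N$. Let $\gamma L<1$, and let $\mathcal K\subset N$ be compact and forward invariant under $G(z)=z-\gamma\omega(z)$. Suppose $W\in C^2(N)$ and $c>0$ satisfy
$$\nabla W^\top\omega\ge c|\omega|^2\ \text{ on }N,\qquad W\circ G\le W-c|\omega|^2\ \text{ on }\mathcal K.$$
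Suppose that $\nabla W=0$ and $D\omega$ is invertible at each zero of $\omega$ in $\mathcal K$. Then the inertia theorem applies at these zeros with $X=\nabla^2W$ and $Y=D\omega$. Every trajectory in $\mathcal K$ converges to a zero, and almost every one converges to a zero with $\nabla^2W\succ0$.

*Proof.* Summing the descent inequality gives $\omega(z_k)\to0$. The limit set of a trajectory is therefore connected and consists of zeros. The zeros in $\mathcal K$ are isolated and finite in number, so the trajectory converges.

Expanding the first inequality to second order at a zero gives $v^\top XYv\ge c|Yv|^2>0$ for $v\ne0$. So the inertia theorem applies. If $X\not\succ0$, then $Y$ has an eigenvalue $\lambda$ with negative real part, and $|1-\gamma\lambda|>1$.

We finish as in Lee et al. (2016). The map $G$ is a local diffeomorphism because $\gamma L<1$, so preimages of null sets are null. A trajectory converging to such a zero eventually lies in its local center-stable manifold, which is null. ∎

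### C.2. Zero-Sum Convergence

**Proof of Theorem 3.** Replace $f$ by $f(x/\sqrt\tau,y)$. By the scaling rule we may assume $\tau=1$, with $L,\Lambda,\varepsilon,\sigma$ unchanged. Then $\|C\|\le L$, $ab^2\le\Lambda$ and $\gamma L\le1/2$.

*Descent.* Let $(u,p_0)=-\omega(z_k)$ and $w=|\omega(z_k)|$. Evaluate all quantities along $z(t)=z_k+t(u,p_0)$ for $0\le t\le\gamma$, and put $E(t)=|u|^2+p^\top Mp$. The formulas for $\nabla V$ and (6) give
$$\frac{d}{dt}V(z(t))\le-\varepsilon E+(d+u)^\top u+(Mp)^\top(p-p_0).\tag{8}$$

The Lipschitz bound gives $|d+u|\le L\gamma w$ and $|p-p_0|\le w/2$. Hence $E\ge\sigma w^2/4$, and the first error term satisfies
$$|(d+u)^\top u|\le L\gamma w\sqrt E\le\frac{2\Lambda\gamma}{\sqrt\sigma}E.$$

For the second error term, write $\dot p=B^\top u-Cp+C(p-p_0)$. Since $M\succeq\sigma aC$, we have $|Cp|^2\le L\,p^\top Cp\le LE/(\sigma a)$. Integrating, and using $\gamma L\le1/2$ to absorb the last term, gives
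$$\sup_t|p-p_0|\le2\Big(b+\sqrt{\tfrac{L}{\sigma a}}\Big)\int_0^\gamma\sqrt E\,dt.$$
Also $|Mp|\le\sqrt{aLE}$ and $\sqrt{aL}\,\big(b+\sqrt{L/(\sigma a)}\big)\le2\Lambda/\sqrt\sigma$. By Cauchy–Schwarz,
$$\int_0^\gamma|(Mp)^\top(p-p_0)|\,dt\le\frac{4\Lambda\gamma}{\sqrt\sigma}\int_0^\gamma E\,dt.$$

Now integrate (8). Since $6\Lambda\gamma/\sqrt\sigma\le\varepsilon/2$,
$$V(z_{k+1})-V(z_k)\le-\frac\varepsilon2\int_0^\gamma E\,dt\le-\frac{\varepsilon\sigma\gamma}8w^2.$$
This is (5).

*Convergence.* If $\Phi$ is coercive, then (1) and (4) show that the sublevel sets of $V$ are compact. They are forward invariant by (5). At a critical point, $\nabla V=0$ and
$$D\omega=\begin{bmatrix}I&B\varphi(C)\\0&-I\end{bmatrix}\nabla^2f,$$
which is invertible by nondegeneracy. For $v=(\xi,\xi')$ and $\pi=B^\top\xi-C\xi'$, we have
$$v^\top\nabla^2V\,v=\xi^\top S\xi+\pi^\top(aI-C^{-1})\pi.$$
The map $v\mapsto(\xi,\pi)$ is invertible and $aI\succ C^{-1}$. So $\nabla^2V\succ0$ exactly when the critical point is a DSE. Apply Lemma C.1 with $W=V$ to a countable exhausting family of sublevel sets.

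Near a DSE, $\Phi$ is strongly convex. The next proof therefore applies to the tail of a trajectory converging to it, and gives the eventual linear rate. ∎

**Proof of Corollary 1.** By (1), $|\nabla\Phi-d|\le b(\mu^{-1}+\varphi(\mu))|p|$. Hence $|\nabla\Phi|^2\le\tau(1+\nu^2)|\omega|_\tau^2$. Strong convexity and (4) give
$$V-\Phi(x^*)\le\frac{|\nabla\Phi|^2}{2s}+\frac a2|p|^2\le\frac{1+\nu^2+a\mu}{2\alpha}|\omega|_\tau^2.$$
By (5), $V-\Phi(x^*)$ contracts by the factor $1-\varrho\gamma\alpha$ at each step. The lower bound in (4), together with (1) and $a\mu>1$, gives the stated inequality.

For the exact update with $a=2/\mu$, we have $\tau_a\le a^2b^2/16=\kappa^2/4$. If $\tau\ge\kappa^2$, then $\varepsilon\ge1/2$, $\sigma=1/2$, $\nu^2\le4$ and $\Lambda\le2L$. These give the numerical constants. ∎

**Proof of Corollary 2.** The proof of (5) uses the bounds only along the step, and applies to every shorter step. For $z\in\mathcal K$, the segment $z-t\omega(z)$, $0\le t\le\gamma$, thus stays in $\{V\le v\}$ for as long as it stays in $N$. By connectedness it stays in $\mathcal K$. Since $\mathcal K$ is a compact subset of $N$, the segment never leaves $N$. Now apply Lemma C.1 as before. ∎

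### C.3. General-Sum and Stochastic Convergence

**Proof of Theorem 4.** Put $p=-D_2f_2$ and $W=\Phi+\frac K{2b\mu}|p|^2$. Since $\nabla\Phi(x)=d(x,r(x))$, we have $|\nabla\Phi-d|\le K|p|/\mu$. Therefore
$$\nabla W^\top\omega\ge\frac{|d|^2}\tau-\frac{2K}{\mu\tau}|d||p|+\frac Kb|p|^2.$$
For $\tau>Kb/\mu^2$, the right side is at least $c|\omega|^2$ for some $c>0$. Also $|\nabla W|\le c'|\omega|$ for some $c'$. Along a step from $z$, the vector field changes by $O(\gamma|\omega(z)|)$, uniformly in $z$. So for small $\gamma$, the step decreases $W$ by at least $\frac12c\gamma|\omega(z)|^2$.

The function $W$ is coercive. At a zero of $\omega$, its Hessian form at $v=(\xi,\xi')$ is
$$\xi^\top\nabla^2\Phi\,\xi+\frac K{b\mu}|Dp\,v|^2.$$
Since $v\mapsto(\xi,Dp\,v)$ is invertible, this form has as many negative eigenvalues as $\nabla^2\Phi$. If $D\omega\,v=0$, then $\xi'=Dr\,\xi$ and $\nabla^2\Phi\,\xi=0$, so $v=0$. Lemma C.1 gives both claims.

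For sharpness, take scalar actions, $f_2=\frac\mu2(y-\kappa x)^2$ and $f_1=\frac s2x^2+Kx(y-\kappa x)$ with $s>0$. Then $d=sx+K(y-\kappa x)$, and
$$\det D\omega=\frac{s\mu}\tau,\qquad\operatorname{tr}D\omega=\mu-\frac{K\kappa-s}\tau.$$
If $\tau<Kb/\mu^2$ and $s$ is small, both eigenvalues have negative real part. ∎

**Proof of Theorem 5.** We use the following result of Benaïm (1999, Propositions 4.1–4.2 and Corollary 6.6). Under our step size and noise conditions, if the flow has a strict Lyapunov function and countably many equilibria, then bounded iterates almost surely converge to an equilibrium. Proposition 1 and nondegeneracy supply these hypotheses.

The inertia argument in Lemma C.1, with $\nabla^2V$ as computed above, shows that $-D\omega$ has an eigenvalue with positive real part at every critical point that is not a DSE. By Pemantle (1990, Theorem 1), for a $C^2$ vector field with our step sizes and noise, convergence to any given such point has probability zero. There are countably many of them. ∎

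## D. Construction of Attracting Cycles

Let $J(v_1,v_2)=(-v_2,v_1)$ and $R_\theta=e^{\theta J}$. On $\mathbb R^2\times\mathbb R^2$, both maps act on each factor. We first reduce the construction to algebraic conditions at a single point.

### D.1. Realizing a Prescribed Hessian

**Lemma D.1.** Let $H_0$ and $H$ be symmetric $4\times4$ matrices with blocks $(A_0,B_0,C_0)$ and $(A,B,C)$ as in Section 2.1. Suppose $H_0$ commutes with $J$, and the spectra of $C_0$ and $C$ lie in $(\mu,\ell)$. Let $\Omega,\tau>0$, and let $u,p,g\in\mathbb R^2$ with $u,p\ne0$. Assume:

- (a) $g+B\varphi(C)p=-\tau u$;
- (b) $H(u,p)=H_0(u,p)=\Omega J(g,p)$;
- (c) the linear functional $\Gamma(Y)=p^\top Y\varphi(C)p+u^\top B\,D\varphi(C)[Y]\,p$ on symmetric $2\times2$ matrices is not zero.

Here $D\varphi(C)[Y]$ is the derivative of the matrix function in the direction $Y$. Put $z_0=-J(u,p)/\Omega$ and $\mathcal O=\{R_\theta z_0:\theta\in\mathbb R\}$. For all small $\delta>0$, there is a smooth $f$ such that:

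1. $f(z)=\frac12z^\top H_0z$ outside the $\delta$-neighborhood of $\mathcal O$;
2. at every point, $\nabla^2f$ is within $O(\delta)$ of a convex combination of $H_0$ and $H$, conjugated by some $R_\theta$;
3. at ratio $\tau$, $\mathcal O$ is an exponentially attracting periodic orbit, surrounded by a trap that persists under $C^2$-small perturbations of $f$.

*Proof.* **Step 1: The function.** Write $z_0=(x_0,y_0)$ and $e=x_0/|x_0|$. For $x\ne0$, use the coordinates
$$x=R_\theta(|x_0|+n_1)e,\qquad y=R_\theta(y_0+n_2),\qquad n=(n_1,n_2)\in\mathbb R\times\mathbb R^2.$$
The map $n$ is a rotation-invariant submersion with zero set $\mathcal O$. The kernel of $Dn(z_0)$ is spanned by $(u,p)$. By (b), $H-H_0=Dn(z_0)^\top\Delta\,Dn(z_0)$ for a symmetric matrix $\Delta$. Let
$$q(n)=\tfrac12n^\top\Delta n+P(n_2)+k\,n_1^2\,\xi_0^\top n_2.$$
Here $\xi_0$ is any vector with $\xi_0^\top\varphi(C)p=1$. The cubic form $P$ and the number $k$ will be chosen independently of $\delta$.

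Take a smooth $\zeta_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Use the standard logarithmic cutoff $\zeta(n)=\zeta_0(\delta\log(|n|/\delta))$, and set
$$f(z)=\tfrac12z^\top H_0z+\zeta(n)q(n),$$
with the second term extended by zero. This function is smooth and rotation invariant, and it satisfies property 1.

We have $\nabla\zeta=O(\delta/|n|)$ and $\nabla^2\zeta=O(\delta/|n|^2)$. For $|n|\le\delta$, it follows that $\nabla_n(\zeta q)=O(\delta)$ and $\nabla_n^2(\zeta q)=\zeta\Delta+O(\delta)$. On the slice $\theta=0$, the chain rule gives
$$\nabla^2f=H_0+\zeta\,(H-H_0)+O(\delta).$$
Rotation invariance gives property 2.

**Step 2: The orbit.** By (b) and commutation with $J$, we have $H_0z_0=(g,p)$. Since $\zeta=1$ near $n=0$, we get $\nabla f(z_0)=(g,p)$ and $\nabla^2f(z_0)=H$. By (a), $-\omega(z_0)=(u,p)=\Omega Jz_0$. The vector field commutes with rotations, so $\mathcal O$ is a periodic orbit.

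**Step 3: Attraction.** The coordinates $n$ obey the closed system
$$\dot n_1=-\frac{e^\top d}\tau,\qquad\dot n_2=D_2f-\dot\theta\,J(y_0+n_2),\qquad\dot\theta=-\frac{(Je)^\top d}{\tau(|x_0|+n_1)},$$
with $d$ and $D_2f$ evaluated on the slice. A cubic term in $q$ changes $\nabla f$ by $O(|n|^2)$. If it changes the Hessian blocks by $B'$ and $C'$, then it changes $d$ by
$$B'\varphi(C)p+B\,D\varphi(C)[C']\,p+O(|n|^2).$$

Consider first the term $P(n_2)$. Its gradient in $y$ is $R_\theta\nabla P(R_{-\theta}y-y_0)$. Differentiate this in $y$, and in $x$ along $u=\Omega|x_0|Je$. Since $\Omega Jy_0=p$, on the slice we obtain
$$C'=-\nabla^2P(n_2),\qquad B'^\top u=C'p+O(|n|^2).$$
So this term changes $u^\top d$ by $-\Gamma(\nabla^2P(n_2))$ to first order. For $P=(\xi^\top n_2)^3/6$, the change is $-\Gamma(\xi\xi^\top)\,\xi^\top n_2$. By (c), the vectors with $\Gamma(\xi\xi^\top)\ne0$ span $\mathbb R^2$, so every linear form in $n_2$ can be obtained. Since $u$ is parallel to $Je$, we can choose $P$ so that $\partial\dot\theta/\partial n_2=0$ at $n=0$.

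The term $k\,n_1^2\,\xi_0^\top n_2$ has $C'=0$ and $B'=2kn_1e\xi_0^\top+O(|n|^2)$. To first order, it changes $d$ by $2kn_1e$ and leaves $\dot\theta$ unchanged.

The linearization at $n=0$ is therefore
$$\begin{bmatrix}*-2k/\tau&*\\ *&-C-\Omega J\end{bmatrix},$$
where the starred entries do not depend on $k$ or $\delta$. The lower right block has symmetric part $-C\prec0$. For large $k$, the whole matrix has negative definite symmetric part. Thus $U=|n|^2$ satisfies $\dot U\le-\lambda U$ on $\mathcal T=\{U\le U_0\}$, for some $\lambda,U_0>0$. Shrink $U_0$ so that $D_2f\ne0$ on $\mathcal T$.

**Step 4: The trap.** Suppose $|\tilde\omega-\omega|\le\eta\le1$ on $\mathcal T$. For small $\gamma$, Taylor's theorem gives, uniformly on $\mathcal T$,
$$U(z-\gamma\tilde\omega(z))\le(1-\lambda\gamma)U(z)+O(\gamma\eta+\gamma^2).$$
The right side is at most $U_0$ when $\eta$ and $\gamma$ are small. The vector field depends continuously on the first two derivatives of the game, so property 3 follows. ∎

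### D.2. Balancing Growth and Decay

For $c\in[\mu,\ell]$ and $\lambda\ne c$, define
$$Q_t(c,\lambda)=\frac{1-\varphi(c)\lambda-t\lambda^2}{c-\lambda}.$$
In the construction below, $\lambda<c$ describes a direction in which the follower's gradient decays, and $\lambda>c$ one in which it grows.

**Lemma D.2.** If $0<t<\tau^*/b^2$, then there are $t'>t$, $\mu<c_1<c_2<\ell$, $\lambda_1<c_1$ and $\lambda_2>c_2$ such that
$$Q_{t'}(c_1,\lambda_1)=Q_{t'}(c_2,\lambda_2).$$
For the exact update, one can take $\lambda_1=0$ and $\lambda_2=2c_2$.

*Proof.* Let $a_-$ be the supremum of $Q_t$ over pairs with $\lambda<c$, and $a_+$ its infimum over pairs with $\lambda>c$. Then $a_-\ge Q_t(\mu,0)=1/\mu$.

Suppose $a_-\le a_+$. Then $a_-$ is finite, and
$$1-\varphi(c)\lambda-t\lambda^2\le a_-(c-\lambda)$$
for all $c$ and $\lambda$, including $\lambda=c$ by continuity. Maximizing the difference of the two sides over $\lambda$ gives $(a_--\varphi(c))^2\le4t(a_-c-1)$. By (7), $\tau^*\le b^2t$, a contradiction.

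Hence there are pairs with $\lambda_1<c_1$, $\lambda_2>c_2$ and
$$Q_t(c_1,\lambda_1)>\max\{0,\ Q_t(c_2,\lambda_2)\}.\tag{9}$$

We claim that we can take $c_1=\mu$. Put $\vartheta=\lambda_1/c_1<1$, so that
$$Q_t(c,\vartheta c)=\frac{1/c-\varphi(c)\vartheta-tc\vartheta^2}{1-\vartheta}.$$
If $\vartheta\le0$, this is nonincreasing in $c$, because $\varphi$ is nonincreasing. If $\vartheta>0$, then $c\,Q_t(c,\vartheta c)$ is nonincreasing, because $c\varphi(c)$ is nondecreasing. Since $Q_t(c_1,\lambda_1)>0$, both cases give $Q_t(\mu,\vartheta\mu)\ge Q_t(c_1,\lambda_1)$. This proves the claim.

A small perturbation now gives $\mu<c_1<c_2<\ell$ and preserves (9). As $t$ increases, $Q_t(c_1,\lambda_1)$ does not increase, while $Q_t(c_2,\lambda_2)$ increases linearly. So they are equal at some $t'>t$.

For the exact update, Proposition 2 lets us choose $\mu<c_1<c_2<\ell$ with $t':=(c_2-c_1)/(4c_1c_2^2)>t$. Then $Q_{t'}(c_1,0)=Q_{t'}(c_2,2c_2)=1/c_1$. ∎

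### D.3. Proof of Theorem 1

Apply Lemma D.2 with $t=\tau/b^2$. We construct data for Lemma D.1 at ratio $t'$, and rescale at the end.

**The Hessian on the cycle.** Set
$$p=\big(\sqrt{\lambda_2-c_2},\ \sqrt{c_1-\lambda_1}\big),\qquad\Omega=p_1p_2,\qquad C=\operatorname{diag}(c_1,c_2),\qquad B=\operatorname{diag}(1,\pm1),$$
$$u=B(\lambda_1p_1,\lambda_2p_2),\qquad g=-t'u-B\varphi(C)p.$$
Then $u\ne0$ and (a) holds. Direct computation gives
$$B^\top u-Cp=\Omega Jp,\qquad u^\top g+|p|^2=\Omega^2\big(Q_{t'}(c_1,\lambda_1)-Q_{t'}(c_2,\lambda_2)\big)=0.\tag{10}$$
It also gives
$$\Theta:=\Omega\,u^\top Jg=(\det B)\,\Omega^2\big(\lambda_1\varphi(c_2)-\lambda_2\varphi(c_1)\big).$$
Choose the sign in $B$ so that $\Theta\ge0$. Let $A$ be any symmetric matrix with $Au=\Omega Jg-Bp$. Then $H$ satisfies (b).

For (c), we compute
$$\Gamma(\operatorname{diag}(1,0))=p_1^2\big(\varphi(c_1)+\lambda_1\varphi'(c_1)\big).$$
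This is positive if $\varphi'(c_1)=0$. If $\varphi'(c_1)<0$, it exceeds $p_1^2(\varphi(c_1)+c_1\varphi'(c_1))$, which is nonnegative by Definition 3.

**The quadratic game.** Put $C_0=c_1I$. Let $B_0$ be the unique matrix commuting with $J$ such that $B_0^\top u=(c_1I+\Omega J)p$. It is a scalar multiple of a rotation. By (10),
$$|u|^2=|Cp|^2+2\Omega^2(c_2-c_1)+\Omega^2|p|^2\ge(c_1^2+\Omega^2)|p|^2=|B_0^\top u|^2.$$
So $\|B_0\|\le1$. Again by (10),
$$(Ju)^\top(\Omega Jg-B_0p)=\Omega\,(u^\top g+|p|^2)=0.$$
Hence $\Omega Jg-B_0p=A_0u$ for a scalar matrix $A_0$. The resulting $H_0$ commutes with $J$ and satisfies (b).

The Schur complement $S_0=A_0+B_0B_0^\top/c_1$ is also a scalar matrix, and
$$u^\top A_0u=\Theta-c_1|p|^2,\qquad u^\top S_0u=\Theta+\Omega^2|p|^2/c_1>0.$$
Thus $S_0\succ0$.

**The resulting game.** Let $f$ be given by Lemma D.1. Bounds on the Hessian blocks are preserved by rotations and convex combinations. So for small $\delta$, the follower's curvature lies in $(\mu,\ell)$ everywhere, and $\|D_{12}f\|\le1+O(\delta)$. The vector field is smooth and is linear outside a compact set, so it is globally Lipschitz.

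The best response graph of the quadratic game is a subspace that misses $\mathcal O$, because $p\ne0$. For small $\delta$, $f$ agrees with the quadratic game near this subspace. By strong concavity, it is also the best response graph of $f$. Therefore $\Phi(x)=\frac12x^\top S_0x$.

**Convexity for the exact update.** Here $p=(\sqrt{c_2},\sqrt{c_1})$ and $\Theta=2c_2^2$. Hence
$$u^\top A_0u=2c_2^2-c_1(c_1+c_2)>0.$$
The vector $v=\Omega Jg-Bp$ satisfies $u^\top v=\Theta-p^\top Cp=2c_2(c_2-c_1)>0$. We may therefore choose
$$A=\frac{vv^\top}{u^\top v}+I-\frac{uu^\top}{|u|^2}\succ0.$$
Since $A_0\succ0$ as well, $f$ is strongly convex in $x$ for small $\delta$.

**Scaling and dimension.** Replace $f$ by $f(hx,y)$, where $h=\sqrt{\tau/t'}<b$. By the scaling rule, the cycle and the trap now occur at ratio $\tau$. The mixed derivative has norm at most $h(1+O(\delta))<b$ for small $\delta$, so the game lies in $\mathcal F$.

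In higher dimensions, add $\frac12|x'|^2-\frac{c_1}2|y'|^2$ in the extra variables. These variables decouple and decay exponentially. Step 4 of Lemma D.1 then applies with $U+|x'|^2+|y'|^2$ in place of $U$. ∎

### D.4. Proof of Theorem 2

Let $\eta=1/(2\tau)\le1/2$. We apply Lemma D.1 to the exact update at ratio $1/2$, with curvature interval $(3/8,3)$. Take
$$\Omega=1,\qquad u=(1,1),\qquad p=(1,0),\qquad g=(\eta,\,-1-\eta),$$
$$A=A_0=\eta I,\qquad B_0=C_0=I,\qquad B=\begin{bmatrix}1&\frac52+\eta\\0&-\frac12-\eta\end{bmatrix},\qquad C=\begin{bmatrix}1&1\\1&2\end{bmatrix}.$$
The eigenvalues of $C$ are $(3\pm\sqrt5)/2$, which lie in $(3/8,3)$. Also $\|B\|\le\sqrt{11}$. The three conditions hold:

- (a) Since $C^{-1}p=(2,-1)$, we have $g+BC^{-1}p=-u/2$.
- (b) Both $H$ and $H_0$ send $(u,p)$ to $\big((1+\eta,\eta),(0,1)\big)=J(g,p)$.
- (c) We have $\Gamma(I)=(p-C^{-1}B^\top u)^\top C^{-1}p=3$.

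Let $f$ be the resulting function, and consider the game
$$\frac{8\mu}3\,f\big(\sqrt{2\tau}\,x,\ y\big).$$
Multiplying a game by a positive constant only rescales time for the exact update. By the scaling rule, this game has an attracting cycle and a trap at ratio $\tau$. Its vector field is smooth and is linear outside a compact set, hence Lipschitz.

For small $\delta$, its leader Hessian is as close to $\frac{8\mu}3I$ as we wish, and its follower curvature lies in $[\mu,8\mu]$. Its mixed derivative has norm at most $\big(\frac83\sqrt{22}+O(\delta)\big)\mu\sqrt\tau\le13\mu\sqrt\tau$. ∎
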